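# Two-Sided Rawlsian Fairness in Online Bipartite Matching: A Short Proof for Known I.I.D. Arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

A matching platform must weigh its operator's profit against fair treatment of both sides of the market. For known i.i.d. arrivals, with nonnegative utilities, assignments that may fail, and limited patience on both sides, Esmaeili et al. gave an algorithm with simultaneous competitive ratios $\frac{1}{2\mathrm e}(\alpha,\beta,\gamma)$ for profit and the two Rawlsian group fairness objectives. Here $\alpha,\beta,\gamma$ are any positive weights of sum at most one. We give a simpler proof for the same algorithm. The main step, showing that offline vertices stay available long enough, becomes one application of Markov's inequality and a geometric sum. The proof uses no LP duality, no correlation estimate between being matched and losing patience, and no limit in the time horizon. It also raises the constant from $\frac1{2\mathrm e}\approx0.184$ to $\frac{1-\mathrm e^{-2}}4\approx0.216$.

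## 1 Introduction

Rideshare and crowdsourcing platforms assign arriving requests to waiting workers, and online bipartite matching is the usual model for this task. The operator, the worker and the requester may each value an assignment differently. Assignments may be declined, and participants leave after too many failures. A policy that pursues profit alone can therefore serve some groups of participants poorly.

Nanda et al. (2020) and Xu and Xu (2020) showed how to trade profit against fairness to one side of the market. Esmaeili et al. (2023) treated all three parties together. Their main theorem (Theorem 4.1 there) bounds the three competitive ratios of an LP-based algorithm, $\mathrm{TSGF}_{\mathbf{KIID}}$, under known i.i.d. (**KIID**) arrivals.

The difficulty in that theorem is that an offline vertex can leave in two ways: by being matched, or by running out of patience. The original proof bounds the chance of avoiding each separately. It then repeats the patience estimate conditioned on the vertex staying unmatched, so that the two bounds can be multiplied. Finally, it sums the products over the rounds and passes to a limit.

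In this paper we replace these steps with a single counter, the *wear* of a vertex, which is at least 1 whichever way the vertex leaves. Wear accumulates only while the vertex is available. The probability of having left is thus bounded in terms of the expected time spent available, which is the very quantity we need to estimate. Solving this one inequality proves the theorem for every horizon, with a better constant. The only outside result we use is dependent rounding, which is part of the algorithm's definition.

## 2 Related Work

Bansal et al. (2012) introduced online stochastic matching with patience, along with the benchmark LP and the use of dependent rounding with a random probing order. Brubach et al. (2020) added patience on the offline side. For profit alone they obtain a ratio of about $0.30$, using a different algorithm that attenuates probes by simulation. That constant exceeds ours. Our aim is a short analysis of the unmodified algorithm $\mathrm{TSGF}_{\mathbf{KIID}}$.

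Closest to our work are Esmaeili et al. (2023) and Nanda et al. (2020), whose Lemmas 2 and 3 already contain the availability argument described above. Xu and Xu (2020) have no offline patience, so the difficulty does not arise for them. Two of our three lemmas are known arguments, which we reprove in full. Lemma 5.1 follows the direct feasibility proofs of Nanda et al. and of Xu and Xu, in place of the duality proof of Esmaeili et al. Lemma 5.3 is the random-order bound that goes back to Bansal et al.; see also Brubach et al. (2020, Lemma 2.1). Our contribution is Lemma 5.2.

Matching and patience constraints also interact in offline stochastic matching. Brubach et al. (2021) and Derakhshan, Ghasemi, and MacRury (2026) obtain sharper estimates there by identifying worst-case inputs, which requires exchange arguments. Our lemma has more elementary relatives. Adding up the blocking rates of several constraints is familiar from contention resolution (Adamczyk and Włodarczyk 2018). A recursion like ours gives the ratio $1-1/\mathrm e$ for greedy i.i.d. ad allocation (Devanur et al. 2019).

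## 3 Online Model & Optimization Objectives

We use the model of Esmaeili et al. A bipartite graph $(U,V,E)$ joins offline vertices $U$ to online types $V$. The edges at $u$ and at $v$ form the sets $E_u$ and $E_v$. In each of $T$ rounds one vertex arrives, independently of the past, and it has type $v$ with known probability $n_v/T>0$.

During its round, the arriving vertex may *probe* its edges one at a time, each at most once. A probe of $e$ succeeds independently with probability $p_e$, and then its endpoints are matched and leave. An arrival of type $v$ also leaves after $\Delta_v$ failed probes. An offline vertex $u$ also leaves after $\Delta_u$ failed probes in total. The patience values $\Delta_u,\Delta_v$ are positive integers. An offline vertex is *available* until it leaves, and only available vertices can be probed.

A match on $e$ gives utilities $w^O_e,w^U_e,w^V_e\ge0$ to the operator, the offline endpoint and the online endpoint. The members of a group $g$ on the two sides are $U(g)$ and $V(g)$, and groups may overlap. Let $m_e$ be the expected number of matches that a policy makes on $e$. The objectives are the following, where each minimum ranges over the groups present on that side.

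- **Operator's Profit:**
$$F_O(m)=\sum_{e\in E}w^O_em_e.$$
- **Offline Group Fairness:**
$$F_U(m)=\min_g\frac{\sum_{u\in U(g)}\sum_{e\in E_u}w^U_em_e}{|U(g)|}.$$
- **Online Group Fairness:**
$$F_V(m)=\min_g\frac{\sum_{v\in V(g)}\sum_{e\in E_v}w^V_em_e}{\sum_{v\in V(g)}n_v}.$$

Each objective $F$ is a minimum of linear forms with nonnegative coefficients. Hence it is concave, and for $\lambda\ge0$,
$$m\ge\lambda m'\ \text{ coordinatewise}\quad\Longrightarrow\quad F(m)\ge\lambda F(m').\tag{1}$$

## 4 Main Results

**Performance Criterion:** For $i\in\{O,U,V\}$, let $\mathrm{OPT}_i$ be the supremum of $F_i(m)$ over policies that know the whole arrival sequence in advance, but not the outcomes of probes. One may instead optimize for each arrival sequence separately and average the optimal values. By concavity that benchmark is no larger, so our guarantee covers it too.

**Theorem 4.1.** *In the **KIID** model of Section 3, let $T\ge1$ and let $\alpha,\beta,\gamma\ge0$ satisfy $\alpha+\beta+\gamma\le1$. Then $\mathrm{TSGF}_{\mathbf{KIID}}(\alpha,\beta,\gamma)$ simultaneously achieves*
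$$F_O(m)\ge c\alpha\,\mathrm{OPT}_O,\qquad F_U(m)\ge c\beta\,\mathrm{OPT}_U,\qquad F_V(m)\ge c\gamma\,\mathrm{OPT}_V,$$
*where $c=\frac{1-\mathrm e^{-2}}{4}>\frac1{2\mathrm e}$.*

Esmaeili et al. assume that each $n_v$ is an integer and split type $v$ into $n_v$ copies of rate one, which preserves the objectives. On the split instance, the LP and the algorithm below are exactly theirs. Theorem 4.1 therefore contains their theorem. Our proof does not need the rates to be integers.

## 5 Algorithm and Theoretical Guarantees

This section gives the algorithm and three lemmas. Appendix A proves the lemmas and the theorem.

Let $P$ be the polytope of vectors $x\in\mathbb R^E$ such that
$$0\le x_e\le n_v\qquad\text{for all }e=(u,v)\in E,\tag{2a}$$
$$\sum_{e\in E_u}p_ex_e\le1,\qquad\sum_{e\in E_u}x_e\le\Delta_u\qquad\text{for all }u\in U,\tag{2b}$$
$$\sum_{e\in E_v}p_ex_e\le n_v,\qquad\sum_{e\in E_v}x_e\le n_v\Delta_v\qquad\text{for all }v\in V.\tag{2c}$$
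Write $px$ for the vector $(p_ex_e)_{e\in E}$. Let $x^*,y^*,z^*$ maximize $F_O(px)$, $F_U(px)$, $F_V(px)$ over $P$, respectively. Each of these problems is a linear program.

**Lemma 5.1.** $F_O(px^*)\ge\mathrm{OPT}_O$, $F_U(py^*)\ge\mathrm{OPT}_U$, *and* $F_V(pz^*)\ge\mathrm{OPT}_V$.

Dependent rounding (Gandhi et al. 2006) turns any $r\in[0,1]^k$ into a random $X\in\{0,1\}^k$ with
$$\mathbb E[X_i]=r_i,\qquad \sum_iX_i\le\Big\lceil\sum_ir_i\Big\rceil,\qquad \mathbb E[X_iX_j]\le r_ir_j\ \ (i\ne j).\tag{3}$$

> **Algorithm 1: $\mathrm{TSGF}_{\mathbf{KIID}}(\alpha,\beta,\gamma)$** (Esmaeili et al. 2023)
>
> When a vertex of type $v$ arrives, do the following with fresh randomness.
> 1. Set $s$ to $x^*$, $y^*$ or $z^*$ with probabilities $\alpha$, $\beta$, $\gamma$. Otherwise set $s=0$.
> 2. Apply dependent rounding to $r=(s_e/n_v)_{e\in E_v}$. Call $e$ *selected* if $X_e=1$.
> 3. Scan $E_v$ in uniformly random order. Probe each selected edge whose offline endpoint is available, and stop at the first success.

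By (2c) and (3), at most $\Delta_v$ edges are selected, so the arrival's patience is respected.

For the analysis, put
$$q=\mathbb E[s]=\alpha x^*+\beta y^*+\gamma z^*.$$
Then $q\in P$, because $P$ is convex and contains $0$. Let $a_{u,t}$ be the probability that $u$ is available at the start of round $t$.

In every round, independently of the past, the edge $e=(u,v)$ is selected with probability $\frac{n_v}{T}\cdot\frac{q_e}{n_v}=\frac{q_e}T$. It can be probed only if it is selected and $u$ is available, so
$$\Pr[e\text{ is probed in round }t]\le\frac{q_e}{T}\,a_{u,t}.\tag{4}$$

The key lemma says that every offline vertex is available, in expectation, for a constant fraction of the rounds. It follows from (4) and (2b) alone.

**Lemma 5.2.** *For every $u\in U$,* $\ \frac1T\sum_{t=1}^Ta_{u,t}\ge\frac{1-\mathrm e^{-2}}2$.

The last lemma says that (4) is tight up to a factor of two.

**Lemma 5.3.** *For every $e=(u,v)$ and every round $t$,* $\ \Pr[e\text{ is probed in round }t]\ge\frac{q_e}{2T}\,a_{u,t}$.

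Together, Lemmas 5.2 and 5.3 give $m\ge c\,pq$, and Theorem 4.1 then follows from Lemma 5.1.

## References

Adamczyk, M.; and Włodarczyk, M. 2018. Random Order Contention Resolution Schemes. In *FOCS*.

Alaei, S. 2014. Bayesian Combinatorial Auctions: Expanding Single Buyer Mechanisms to Many Buyers. *SIAM Journal on Computing* 43(2).

Bansal, N.; Gupta, A.; Li, J.; Mestre, J.; Nagarajan, V.; and Rudra, A. 2012. When LP Is the Cure for Your Matching Woes: Improved Bounds for Stochastic Matchings. *Algorithmica* 63: 733–762.

Brubach, B.; Grammel, N.; Ma, W.; MacRury, C.; and Srinivasan, A. 2021. Improved Guarantees for Offline Stochastic Matching via New Ordered Contention Resolution Schemes. arXiv:2106.06892, revised version.

Brubach, B.; Sankararaman, K. A.; Srinivasan, A.; and Xu, P. 2020. Attenuate Locally, Win Globally: An Attenuation-based Framework for Online Stochastic Matching with Timeouts. *Algorithmica* 82. arXiv:1804.08062.

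Derakhshan, M.; Ghasemi, A.; and MacRury, C. 2026. Approximation Algorithms for Action-Reward Query-Commit Matching. arXiv:2603.13487.

Devanur, N. R.; Jain, K.; Sivan, B.; and Wilkens, C. A. 2019. Near Optimal Online Algorithms and Fast Approximation Algorithms for Resource Allocation Problems. *Journal of the ACM* 66(1). arXiv:1903.03944.

Esmaeili, S.; Duppala, S.; Cheng, D.; Nanda, V.; Srinivasan, A.; and Dickerson, J. P. 2023. Rawlsian Fairness in Online Bipartite Matching: Two-Sided, Group, and Individual. In *AAAI*. arXiv:2201.06021.

Gandhi, R.; Khuller, S.; Parthasarathy, S.; and Srinivasan, A. 2006. Dependent Rounding and Its Applications to Approximation Algorithms. *Journal of the ACM* 53(3): 324–360.

Nanda, V.; Xu, P.; Sankararaman, K. A.; Dickerson, J. P.; and Srinivasan, A. 2020. Balancing the Tradeoff between Profit and Fairness in Rideshare Platforms During High-Demand Hours. In *AAAI*. arXiv:1912.08388.

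Xu, Y.; and Xu, P. 2020. Trading the System Efficiency for the Income Equality of Drivers in Rideshare. In *IJCAI*. arXiv:2012.06850.

## A Proofs

**Proof of Lemma 5.1 (the LPs bound the optima).** Take any policy, even one that knows the arrivals, and let $x_e$ be its expected number of probes of $e$. Each probe is chosen before its outcome is known, so $m=px$.

In every run, $u$ is matched at most once and probed at most $\Delta_u$ times. Each arrival of type $v$ is matched at most once, makes at most $\Delta_v$ probes, and probes each edge at most once. The expected number of such arrivals is $n_v$. Taking expectations gives $x\in P$, so each $F_i(m)=F_i(px)$ is at most the corresponding LP optimum. ∎

**Proof of Lemma 5.2 (offline vertices stay available).** Let $L_t=a_{u,1}+\dots+a_{u,t}$, with $L_0=0$. If $T=1$ then $L_T=1$ and we are done, so assume $T\ge2$. Define the wear of $u$ after $t$ rounds by
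$$W_t=\#\{\text{matches of }u\text{ so far}\}+\frac{\#\{\text{probes of }u\text{ so far}\}}{\Delta_u}.$$
A probe of $e\in E_u$ adds $p_e+1/\Delta_u$ to the wear in expectation. By (4) and (2b),
$$\mathbb E[W_t]\le\frac{L_t}{T}\sum_{e\in E_u}q_e\Big(p_e+\frac1{\Delta_u}\Big)\le\frac{2L_t}{T}.$$
If $u$ has left by the end of round $t$, for either reason, then $W_t\ge1$. Markov's inequality therefore gives $a_{u,t+1}\ge1-2L_t/T$. Adding $L_t$ to both sides,
$$L_{t+1}\ge1+\Big(1-\frac2T\Big)L_t\qquad(0\le t<T).$$
Since $1-2/T\ge0$, we may iterate:
$$L_T\ge\sum_{k=0}^{T-1}\Big(1-\frac2T\Big)^k=\frac T2\Big(1-\Big(1-\frac2T\Big)^T\Big)\ge\frac T2\,(1-\mathrm e^{-2}).\qquad∎$$

**Proof of Lemma 5.3 (available edges are probed).** Condition on a history that leaves $u$ available at the start of round $t$, on the arrival of $v$ in that round, and on the choice of $s$. Toss the success coins of all edges of $E_v$ for this round in advance.

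Probes of other edges in this round do not affect $u$. So if $e$ is selected but not probed, then some other selected edge $f$ precedes $e$ and has a successful coin. The rounding, the order and the coins are independent. By a union bound, (3) and (2c), the edge $e$ is probed with conditional probability at least
$$\mathbb E[X_e]-\sum_{f\in E_v\setminus\{e\}}\mathbb E[X_eX_f]\cdot\frac12\cdot p_f\ \ge\ r_e\Big(1-\frac12\sum_{f\in E_v}p_fr_f\Big)\ \ge\ \frac{r_e}2.$$
Removing the conditioning gives the lower bound $a_{u,t}\cdot\frac{n_v}T\cdot\frac{q_e}{2n_v}=\frac{q_e}{2T}\,a_{u,t}$. ∎

**Proof of Theorem 4.1.** For every edge $e=(u,v)$, Lemmas 5.3 and 5.2 give
$$m_e=p_e\sum_{t=1}^T\Pr[e\text{ is probed in round }t]\ \ge\ \frac{p_eq_e}{2}\cdot\frac1T\sum_{t=1}^Ta_{u,t}\ \ge\ c\,p_eq_e.$$
Thus $m$ dominates each of $c\alpha\,px^*$, $c\beta\,py^*$ and $c\gamma\,pz^*$. Now apply (1) and Lemma 5.1. ∎

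## B The KAD Setting and Individual Fairness

Esmaeili et al. have two companion guarantees (their Theorems 4.2 and 4.3), both assuming $p_e=1$ for all $e$. We include them for completeness, and nothing above depends on them. The induction below is essentially theirs, in the style of Alaei (2014), and we claim no novelty for it.

In the known adversarial distribution (**KAD**) setting, rounds are independent and type $v$ arrives in round $t$ with known probability $p_{v,t}$. This includes **KIID**. Let $m_{e,t}$ be the probability that $e$ is matched in round $t$. Profit and group fairness are defined as before, with $m_e=\sum_tm_{e,t}$ and $n_v=\sum_tp_{v,t}$. The offline and online individual fairness objectives are
$$\min_u\sum_t\sum_{e\in E_u}w^U_em_{e,t}\qquad\text{and}\qquad\min_t\sum_{e\in E}w^V_em_{e,t}.$$
All of these objectives are concave and satisfy (1).

**Proposition B.1.** *In the **KAD** setting with all $p_e=1$, let $\alpha,\beta,\gamma\ge0$ have sum at most one. Then an online algorithm achieves ratios $\frac12(\alpha,\beta,\gamma)$ simultaneously for profit, offline fairness and online fairness, in either the group or the individual sense.*

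**Proof.** The vector $(m_{e,t})$ of any policy lies in the polytope
$$x\ge0,\qquad\sum_t\sum_{e\in E_u}x_{e,t}\le1\ \ \text{for all }u,\qquad\sum_{e\in E_v}x_{e,t}\le p_{v,t}\ \ \text{for all }v,t.$$
Let $x^*,y^*,z^*$ maximize the three objectives over this polytope. It also contains $q=\alpha x^*+\beta y^*+\gamma z^*$.

When $v$ arrives in round $t$, match it along at most one edge, choosing each $e=(u,v)$ with $u$ available with probability $q_{e,t}/(2p_{v,t}a_{u,t})$. Suppose this rule is well defined in all rounds $k<t$. Then $m_{e,k}=q_{e,k}/2$ in those rounds, so
$$a_{u,t}=1-\frac12\sum_{k<t}\sum_{e\in E_u}q_{e,k}\ge\frac12.$$
The probabilities used in round $t$ therefore sum to at most $\sum_{e\in E_v}q_{e,t}/p_{v,t}\le1$. By induction the rule is always well defined and $m=q/2$. Now apply (1). ∎
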